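\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of the cubic time bound for locating\\ a facility and a rapid transit line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility and a straight rapid transit line of prescribed length, accessible only at its ends, are to be placed in the plane so as to minimize the total weighted travel time of $n$ clients who otherwise walk in the $L_1$ metric. Díaz-Báñez, Korman, Pérez-Lantero and Ventura showed that this can be done in $O(n^3)$ time, counting exact operations on real numbers. We give a short, self-contained proof of their theorem. One weighted median confines the search to at most $4n^2$ circles, and a single sweep procedure handles each circle in linear time. The proof does not use the travel bisector, makes no case distinction on the position or slope of the line, and needs no general position assumption. It gives the same bound when $L_1$ is replaced by any fixed norm whose unit ball is a polygon.
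\end{abstract}

\textit{Keywords:} Facility location; Highway location; Weighted median; Geometric optimization.

\section{Introduction}

Consider clients at given points of the plane, all of whom must travel to one facility. They walk at unit speed in the $L_1$ metric. They may also ride a highway, a straight segment of prescribed length that is boarded at one end and left at the other. Each client takes the quickest route. A planner chooses both the facility and the highway, and wants the weighted sum of the travel times to be as small as possible.

Travel times in the presence of fast lines have been studied from several directions. When the lines are given, Carrizosa and Rodríguez-Chía~\cite{CR} treat min-sum facility location and Abellanas et al.~\cite{Ab} treat Voronoi diagrams. Ahn et al.~\cite{Ahn} place a highway to minimize the largest travel time between given points, and Chen and Nie~\cite{CN} place one for uniformly distributed trips. The problem considered here is due to Espejo and Rodríguez-Chía~\cite{ER}. Its min-max version appears in~\cite{center}, and a version in which the highway can be boarded anywhere appears in~\cite{freeway}.

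We keep most of the notation of~\cite{DKPV}. The coordinates of a point $p$ are $x(p)$ and $y(p)$. The facility is $f$, and the highway has endpoints $t,t'$, Euclidean length $\ell$ and speed $v$. A ride therefore takes time $c:=\ell/v$, and the travel time of a client $p$ is
\begin{equation}\label{eq:time}
\min\bigl\{\|p-f\|_1,\ \ \|p-t\|_1+c+\|t'-f\|_1,\ \ \|p-t'\|_1+c+\|t-f\|_1\bigr\}.
\end{equation}

\begin{quote}
\textbf{The Facility and Highway Location problem (FHL-problem).} The input is a set $S$ of $n$ clients with weights $w_p>0$, together with $\ell>0$ and $v\ge1$. A \emph{solution} is a triple $(f,t,t')$ with $\|t-t'\|_2=\ell$, and its \emph{cost} is the weighted sum of the travel times~\eqref{eq:time}. Find a solution of minimum cost.
\end{quote}

Let $G$ be the grid formed by the horizontal and vertical lines through the clients. The $O(n^3\log n)$-time algorithm of~\cite{ER} relied on the claim that one may put the facility at an end of the highway and an end of the highway at a vertex of $G$. Díaz-Báñez, Korman, Pérez-Lantero and Ventura~\cite{DKPV} refuted this claim, found a correct characterization, and solved the problem in $O(n^3)$ time. Espejo and Rodríguez-Chía~\cite{ER2} then added to that characterization a condition on the slope of the highway. We know of no proof of the cubic bound other than the one in~\cite{DKPV}.

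Both \cite{DKPV} and \cite{ER2} obtain the characterization by perturbing the highway and accounting for the clients on the \emph{travel bisector}, where walking and riding take equal time. The algorithm of~\cite{DKPV} then follows this bisector as the highway turns. It imports the shapes of the bisector from~\cite{ER}, works one octant at a time, treats separately a critical angle at which the shape changes, and derives an equation for each way in which the bisector can meet a client. This analysis is carried out twice, for a vertex case and an edge case, with the clients in general position.

We prove the same theorem without these steps. Two observations replace them.
\begin{itemize}
\item Once the direction of the highway and the set of its users are fixed, what remains is an ordinary $L_1$ median problem. This gives the characterization with no perturbation.
\item The travel times of all clients are translates of one piecewise affine function. Every comparison that matters therefore has the client on one side and the solution on the other. This orders the events of the sweep with no knowledge of the bisector.
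\end{itemize}
The overall plan is not new. The angular sweep comes from~\cite{ER}, while the $O(n^2)$ families of solutions and the idea of merging presorted lists come from~\cite{DKPV}. Fixing the routes to obtain a median problem is a standard device in location theory; compare~\cite{CR}. Running times refer to the usual real RAM with square roots.

\paragraph{Paper Organization} Section~\ref{sec:prop} proves the characterization and Section~\ref{sec:alg} gives the algorithm. The whole proof consists of Lemma~\ref{lem:char}, Lemma~\ref{lem:order} and Theorem~\ref{thm:main}. Two supplements are not needed for it: a short verification of the counterexample of~\cite{DKPV} at the end of Section~\ref{sec:prop}, and the extension to polygonal norms in Section~\ref{sec:norms}. Section~\ref{sec:end} concludes.

\section{Properties of an optimal solution}\label{sec:prop}

We write $(f,t)$ for a solution in which the facility is the endpoint $t'$. The travel time of $p$ and the cost are then
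\[
d_p(f,t):=\min\{\|p-f\|_1,\ \|p-t\|_1+c\},
\qquad
\Phi(f,t):=\sum_{p\in S}w_p\,d_p(f,t).
\]
The next lemma combines the endpoint property of~\cite{ER} with Lemma~2.1 of~\cite{DKPV}. Its opening use of the triangle inequality parallels~\cite[Proposition~2.2]{freeway}.

\begin{lemma}\label{lem:char}
For every solution there is a solution $(f,t)$ of no greater cost such that one of $f,t$ lies on a vertical line of $G$ and one of $f,t$, possibly the same, lies on a horizontal line of $G$.
\end{lemma}

\begin{proof}
Let $(f_0,t_0,t_0')$ be a solution, labelled so that $\|t_0'-f_0\|_1\le\|t_0-f_0\|_1$, and put $u=t_0-t_0'$. By the triangle inequality, the second term of~\eqref{eq:time} is at least $\|p-u-f_0\|_1+c$, and the third is at least $\|p-f_0\|_1$. So for each client $p$ we can fix $\eps_p\in\{0,1\}$ such that its travel time is at least $\|p-\eps_pu-f_0\|_1+\eps_pc$. For $f\in\R^2$ define
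\[
M(f):=\sum_{p\in S}w_p\bigl(\|p-\eps_pu-f\|_1+\eps_pc\bigr).
\]
The given solution costs at least $M(f_0)$. Also $M(f)\ge\Phi(f,f+u)$ for every $f$, since each bracket is one of the two terms defining $d_p(f,f+u)$. Hence, if $f$ minimizes $M$, the solution $(f,f+u)$ costs no more than the given one.

Up to a constant, $M$ is the weighted sum of the $L_1$ distances to the points $p-\eps_pu$, so it can be minimized one coordinate at a time. A function $s\mapsto\sum_p w_p|s_p-s|$ attains its minimum at one of its breakpoints $s_p$, a weighted median. Thus $M$ has a minimizer $f$ with
\[
x(f+\eps_qu)=x(q)\quad\text{and}\quad y(f+\eps_ru)=y(r)\qquad\text{for some }q,r\in S.
\]
Both $f+\eps_qu$ and $f+\eps_ru$ belong to $\{f,f+u\}$, as required.
\end{proof}

Regard $z=(f,t)$ as a point of $\R^4$. Choose $q,r\in S$, set one of $x(f),x(t)$ equal to $x(q)$, and set one of $y(f),y(t)$ equal to $y(r)$. The condition $\|f-t\|_2=\ell$ says exactly that the two remaining coordinates are $x(q)+\ell\cos\theta$ and $y(r)+\ell\sin\theta$ for some $\theta$. So the solutions described in Lemma~\ref{lem:char} form at most $4n^2$ circles in $\R^4$, which we call \emph{candidate circles}. The continuous function $\Phi$ attains a minimum on their union, and by the lemma this is an optimal solution of the FHL-problem.

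The circles whose two fixed coordinates belong to different endpoints cannot be omitted. The next statement and its instance are from~\cite[Lemma~2.2]{DKPV}. We replace the case analysis given there by one inequality.

\begin{lemma}\label{lem:example}
There is an instance with five clients of unit weight in which no optimal solution of the form $(f,t)$ has an endpoint at a vertex of $G$.
\end{lemma}

\begin{proof}
Let $S=A\cup B$ with $A=\{(-4,0),(-3,-1)\}$ and $B=\{(12,8),(13,5),(13,7)\}$, and let $\ell=v=\sqrt{180}$, so that $c=1$. The solution $f=(12,6)$, $t=(0,0)$ costs $5+5+2+2+2=16$.

Consider any solution $(f,t)$ of cost at most $16$. The $L_1$ distance between $A$ and $B$ is $22$, so a client of $A$ and a client of $B$ cannot walk to the same endpoint. Thus all of $A$ walks to one endpoint $e=(\xi,\eta)$, all of $B$ walks to the other endpoint $e'=(\xi',\eta')$, and at least two clients ride. The total walking times of $A$ and $B$ are at least
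\[
(\xi+4)+(\xi+3)+|\eta|+(\eta+1)
\quad\text{and}\quad
|\xi'-12|+2(13-\xi')+(8-\eta')+(\eta'-5)+(7-\eta').
\]
Adding these and the two rides gives
\[
16\ \ge\ \Phi(f,t)\ \ge\ 46-(2,1)\cdot(e'-e)+|\eta|+|\xi'-12|.
\]
By Cauchy--Schwarz, $(2,1)\cdot(e'-e)\le\sqrt5\,\ell=30$, with equality only if $e'-e=(12,6)$. Hence $e'-e=(12,6)$, $\eta=0$ and $\xi'=12$. The endpoints are $(0,0)$ and $(12,6)$, and neither is a vertex of $G$.
\end{proof}

\section{The algorithm}\label{sec:alg}

It remains to minimize $\Phi$ on one candidate circle in linear time. We use only that the circle has the form
\begin{equation}\label{eq:curve}
z(\theta)=z_0+z_1\cos\theta+z_2\sin\theta,\qquad \theta\in[0,2\pi],
\end{equation}
with $z_0,z_1,z_2\in\R^4$. Along such a curve an affine function of $z$ becomes a \emph{sinusoid} $b_0+b_1\cos\theta+b_2\sin\theta$. Unless the sinusoid is constant, $[0,2\pi]$ splits into at most three intervals on which it is strictly monotone. In constant time we can find these intervals, find where the sinusoid takes a given value, or minimize it over a given interval. (Angles are stored as points of the unit circle, so arithmetic and square roots suffice.)

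Let $L_1,\dots,L_4$ be the four functions $\pm x(f)\pm y(f)$ of $z=(f,t)$, and let $L_5,\dots,L_8$ be the four functions $\pm x(t)\pm y(t)+c$. Writing $\bar p=(p,p)\in\R^4$, we have
\begin{equation}\label{eq:minmax}
d_p(z)=\min\Bigl\{\max_{1\le i\le4}L_i(z-\bar p),\ \max_{5\le i\le8}L_i(z-\bar p)\Bigr\}.
\end{equation}
For each of the $28$ pairs $i<j$, write $L_i(z)-L_j(z)=a_{ij}\cdot z+b_{ij}$. The $i$th and $j$th terms of~\eqref{eq:minmax} are equal at $z(\theta)$ exactly when
\begin{equation}\label{eq:event}
a_{ij}\cdot z(\theta)+b_{ij}\;=\;a_{ij}\cdot\bar p.
\end{equation}
The left side does not depend on the client, and the right side does not depend on the curve. We call $\theta$ an \emph{event of $p$} if it solves~\eqref{eq:event} for some pair whose left side is not constant in $\theta$. Each client has $O(1)$ events.

\begin{lemma}\label{lem:order}
The set $S$ can be preprocessed in $O(n\log n)$ time so that, for any curve~\eqref{eq:curve}, the events of all clients can be listed in sorted order in $O(n)$ time.
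\end{lemma}

\begin{proof}
For each pair $i<j$, sort the clients once by $a_{ij}\cdot\bar p$. Given a curve, take a pair for which the left side of~\eqref{eq:event} is not constant, and one of its at most three intervals of strict monotonicity. In this interval~\eqref{eq:event} has at most one root for each client, and the roots occur in the presorted order of the clients or in its reverse. One scan therefore lists them in order. Altogether we get at most $3\cdot28$ sorted lists of length at most $n$, and we merge them.
\end{proof}

\begin{theorem}\label{thm:main}
The FHL-problem can be solved in $O(n^3)$ time and $O(n)$ space, with no assumption on the position of the clients.
\end{theorem}

\begin{proof}
Fix a curve~\eqref{eq:curve} and a client $p$. On an open interval free of events of $p$, the difference of any two of the eight terms in~\eqref{eq:minmax} is constant or has no zero. The terms thus keep their relative order, and $d_p(z(\theta))$ equals the same one of them throughout the interval and, by continuity, on its closure. Comparing the terms at one interior point identifies it. So in $O(1)$ time we can cut $[0,2\pi]$ at the events of $p$ and express $d_p$ as a sinusoid on each piece.

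Now sweep $\theta$ from $0$ to $2\pi$ through the list of Lemma~\ref{lem:order}. Maintain the current sinusoid of every client and the three coefficients of their weighted sum; initializing them takes $O(n)$ time. At an event of $p$, replace the sinusoid of $p$ by that of the piece starting there, and update the sum in $O(1)$ time. Events at the same angle are all processed before moving on. The sum then equals $\Phi(z(\theta))$ on the closed interval up to the next event, or up to $2\pi$, and we minimize it there in $O(1)$ time.

This minimizes $\Phi$ on the curve in $O(n)$ time and space. We do so for each of the at most $4n^2$ candidate circles in turn and keep the best point, which is optimal by Lemma~\ref{lem:char}.
\end{proof}

The separate bounds for the vertex case and the edge case~\cite[Theorems~3.2 and~3.4]{DKPV} follow as well. For the first, use only the circles whose two fixed coordinates belong to the same endpoint; for the second, use the others.

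\section{Other metrics}\label{sec:norms}

Other metrics are proposed in~\cite{DKPV} as a topic for further work. Since our proof does not depend on the shape of a bisector, it carries over to polygonal norms. The highway still has Euclidean length $\ell$, and a ride still takes time $c$.

\begin{theorem}\label{thm:norms}
Fix a norm on $\R^2$ whose unit ball is a polygon. With this norm in place of $\|\cdot\|_1$ in~\eqref{eq:time}, the FHL-problem can be solved in $O(n^3)$ time, where the constant depends on the number $k$ of sides of the polygon.
\end{theorem}

\begin{proof}
The first paragraph of the proof of Lemma~\ref{lem:char} holds for every norm. To minimize $M$ we use a classical argument (see~\cite{DM}). Through each point $p-\eps_pu$ draw the $k/2\ge2$ lines parallel to the segments joining opposite vertices of the unit ball. On each closed cell of this arrangement $M$ is affine and nonnegative, and no cell contains a line. So $M$ attains its minimum at a vertex $f$ of the arrangement, where a line through some $q-\eps_qu$ meets a non-parallel line through some $r-\eps_ru$.

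There are $O(n^2)$ choices of $q,r,\eps_q,\eps_r$ and the two directions, and each choice makes $f$ an affine function of $u$. With $u=(\ell\cos\theta,\ell\sin\theta)$, the solutions $(f,f+u)$ therefore form $O(n^2)$ curves~\eqref{eq:curve}, one of which contains an optimal solution. The norm is a maximum of $k$ linear functions, so~\eqref{eq:minmax} holds with $2k$ terms in place of eight. Section~\ref{sec:alg} now applies with $\binom{2k}{2}$ pairs in place of $28$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

Many of our events change nothing, because the two terms that tie need not determine the travel time. Admitting them costs only a constant factor, and it removes the need to decide which ties lie on the bisector. We have not improved the exponent. It would be interesting to know whether work can be shared between candidate circles so as to solve the FHL-problem in subcubic time.

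\end{document}
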